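\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bet}{\boldsymbol{\eta}}

\title{Validity of randomized $p$-values for heterogeneous discrete data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ochieng, Hoang and Dickhaus proved that their single- and two-stage randomized $p$-values are valid for identically distributed observations from a one-parameter exponential family. We allow every observation its own parameter and let the null hypothesis bound only the average mean. In general there is then no least favorable configuration, and monotone likelihood ratio arguments do not apply. For finitely supported families, we show that the curvature of the variance function $V$ decides whether the unchanged $p$-values remain valid. If $V''<0$ and the parameters have bounded spread, both are exactly valid for any randomization constant $c<1/2$ and all sufficiently large samples. If $V''$ is positive at the null mean, both fail for every $c>0$. For Bernoulli data we determine the exact set of admissible $c$ in closed form, for every sample size and arbitrary success probabilities. The proofs extend Hoeffding's 1956 comparison of tail probabilities to conditional tails and to exponential families.

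\medskip\noindent
\emph{Key words:} Average success probability; conditional validity; Poisson binomial distribution; randomized tests; variance function.
\end{abstract}

\section{INTRODUCTION}

Studies that compare many hospitals, regions or genetic markers with a benchmark often produce one count and one one-sided hypothesis per unit. The usual $p$-values are discrete, and they are conservative in the interior of the null hypothesis. Both features distort estimates of the number of true hypotheses. Ochieng, Hoang and Dickhaus (2022), OHD for short, addressed this with single- and two-stage randomized $p$-values that depend on a constant $c\in[0,1]$. Their main theorem states that these two $p$-values, and the two from which they are built, are valid for i.i.d.\ observations from a one-parameter exponential family.

The individuals behind a count are rarely identically distributed. Patients in one region, for instance, have different risks of death, and the hypothesis of interest concerns their average risk. This change removes the basis of the existing proof. Two different distributions with the same mean are never stochastically ordered, so the homogeneous model is in general no longer a least favorable configuration (LFC). We determine when the $p$-values, computed exactly as before, are nevertheless valid.

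\subsection{Related work}

Randomized $p$-values for composite hypotheses were developed by Dickhaus (2013) and by Hoang and Dickhaus (2022a,b), who related their validity to the hazard rate order. The underlying property of conditional validity was studied by Zhao, Small and Su (2019) and by Ellis, Pecanka and Goeman (2020). The strongest general result known to us is that of Sood (2024), which builds on Lei and Fithian (2018). It shows that the $p$-values of one-sided uniformly most powerful (unbiased) tests in monotone likelihood ratio families and multiparameter exponential families have non-decreasing null densities. They therefore remain valid after adjustment for any known selection rule. These results order each null distribution relative to a boundary distribution on the whole sample space, possibly after conditioning. Such an ordering fails in our setting.

For independent Bernoulli trials with total mean $m$, Hoeffding (1956) showed that equal success probabilities maximize $\PP(T\ge j)$ when $j\ge m+1$, where $T$ is the number of successes. Gleser (1975) proved Schur concavity for $j\ge m+2$, and Mattner and Tasto (2015) worked out the consequences for tests and confidence bounds. These results concern single tail probabilities, whereas the randomized $p$-values require a comparison of \emph{ratios} of tail probabilities. Xu and Balakrishnan (2011) gave conditions for global likelihood ratio and reversed hazard rate orderings of Bernoulli sums. Ratios of point probabilities were studied by D\"umbgen and Wellner (2020) and Kleiner (2026). See Tang and Tang (2023) for a survey.

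\subsection{Main contributions}

Theorem~\ref{t:general} treats finitely supported exponential families. It enlarges the one-dimensional null hypothesis of OHD to an $n$-dimensional one. If the variance function has negative second derivative, then for large $n$ both randomized $p$-values keep every level $t$ with $ct\le\gamma$, where $\gamma<1/2$ is arbitrary. There is no asymptotic error term, and arbitrarily small levels are covered. The theorem also shows that concavity of the variance function is necessary and that $1/2$ cannot be increased.

Theorem~\ref{t:binomial} treats the binomial model, on which all applications in OHD are based. It holds for every $n$, places no restriction on the heterogeneity, and gives the exact range of admissible $c$. Hoeffding's upper tail inequality is a special case. The result extends to strongly Rayleigh trials and has a counterpart for unequal benchmarks. To our knowledge, both theorems and the conditional tail inequalities behind them are new.

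\subsection{Overview of the remaining sections}

Section~\ref{s:prelim} fixes the model. Section~\ref{s:rand} recalls the $p$-values and proves the general theorem. Section~\ref{s:bin} treats the binomial model, Section~\ref{s:mult} turns to multiple testing, and Section~\ref{s:disc} discusses the scope of the results.

\section{GENERAL PRELIMINARIES}\label{s:prelim}

Let $P_\theta(x)\propto h(x)e^{\theta x}$ for $x\in\{0,\dots,L\}$ and $\theta\in\mathbb{R}$, where $L\ge1$ and all $h(x)>0$. Denote the mean by $\mu(\theta)$ and the variance by $v(\theta)=\mu'(\theta)$. The variance function $V$ is defined on $(0,L)$ by $V(\mu(\theta))=v(\theta)$. With $\ell=\log v$, we have $\ell'(\theta)=V'(\mu(\theta))$, so $\ell''$ has the sign of $V''$.

We observe independent $X_i\sim P_{\theta_i}$, $1\le i\le n$, and put $T=\sum_iX_i$. For a given $\theta^*$, let $\mu^*=\mu(\theta^*)$ and $m=n\mu^*$. For $R\ge0$, consider the null hypothesis
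\[
H_R=\Big\{\bth\in\mathbb{R}^n:\ \sum_{i=1}^n\mu(\theta_i)\le m,\quad \max_i\theta_i-\min_i\theta_i\le R\Big\}.
\]
The hypothesis of OHD is $H_0$. When $R>0$, individual parameters may exceed $\theta^*$.

We write $a_k=\PP(T\ge k)$ under the true distribution, and $b_k$ for the same probability under the reference distribution $\theta_1=\dots=\theta_n=\theta^*$. Our main object is the inequality
\begin{equation}\label{e:key}
a_jb_k\le a_kb_j\qquad(0\le k\le j).
\end{equation}
It says that $\PP(T\ge j\mid T\ge k)$ is at most its reference value.

A $p$-value $P$ \emph{keeps the level} $t$ if $\PP(P\le t)\le t$. It is \emph{valid} if it keeps every level $t\in[0,1]$. The standard normal density and distribution function are $\phi$ and $\Phi$.

We use two standard facts. First, $a_j/a_k$ does not decrease when $T$ increases in the likelihood ratio order (Shaked and Shanthikumar, 2007, Theorem 1.C.1). Second, the probability mass function (pmf) of a sum of independent Bernoulli variables is log-concave, and its support is an interval (see Tang and Tang, 2023).

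\section{RANDOMIZATION PROCEDURES}\label{s:rand}

\subsection{Single- and two-stage randomization}

Let $U,\tilde U$ be uniform on $[0,1]$, independent of each other and of the data. The four $p$-values of OHD are
\begin{align*}
P^{LFC}&=b_T,&
P^{rand1}&=U\,\mathbf 1\{P^{LFC}\ge c\}+\frac{P^{LFC}}{c^*}\,\mathbf 1\{P^{LFC}<c\},\\
P_T^{rand}&=b_{T+1}+U(b_T-b_{T+1}),&
P^{rand2}&=\tilde U\,\mathbf 1\{P_T^{rand}\ge c\}+\frac{P_T^{rand}}{c}\,\mathbf 1\{P_T^{rand}<c\}.
\end{align*}
Here $c^*$ is the largest $b_k$ strictly below $c$, with $c^*=0$ if $c=0$. If $c=0$ or $c^*=0$, the corresponding $p$-value is uniform, and we omit these cases from the proofs.

The distribution function $F$ of $P_T^{rand}$ interpolates the points $(b_k,a_k)$ linearly. Moreover, $\PP(P^{LFC}\le s)\le F(s)$, with equality if $s$ is one of the $b_k$. For $t\in[0,1]$, it follows that
\begin{align}
\PP(P^{rand2}\le t)&=t+F(ct)-tF(c),\label{e:cdf2}\\
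\PP(P^{rand1}\le t)&\le t+F(c^*t)-tF(c^*).\label{e:cdf1}
\end{align}
Equality holds in \eqref{e:cdf1} if $c^*t$ is one of the $b_k$.

\subsection{Properties of the $p$-values under heterogeneity}

The following lemma is a local form of the hazard rate criterion of Hoang and Dickhaus (2022a,b). It holds for any distribution of $T$ on $\{0,\dots,nL\}$ and any reference distribution with that support.

\begin{lemma}\label{l:reduce}
\begin{enumerate}
\item[(i)] Suppose that \eqref{e:key} holds for all $k\ge k_0$ and $j=k+1$. Then $P^{rand2}$ is valid if $c\le b_{k_0}$, and $P^{rand1}$ is valid if $c^*\le b_{k_0}$.
\item[(ii)] Suppose that \eqref{e:key} holds for all $j\ge j_0$ and $k\le j$. Then $P^{LFC}$ and $P_T^{rand}$ keep every level $t\le b_{j_0}$. For every $c\in[0,1]$, both $P^{rand1}$ and $P^{rand2}$ keep every level $t$ with $ct\le b_{j_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
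We may assume $k_0,j_0\le nL$. Put $r(s)=F(s)/s$, so that $r(b_k)=a_k/b_k$. The function $r$ is constant on $(0,b_{nL}]$. On each $[b_{k+1},b_k]$ it has the form $\alpha+\beta/s$ and is thus monotone. By \eqref{e:cdf2}, $P^{rand2}$ keeps the level $t>0$ if and only if $r(ct)\le r(c)$. By \eqref{e:cdf1}, the condition $r(c^*t)\le r(c^*)$ suffices for $P^{rand1}$.

In case (i), $r$ is non-decreasing on $(0,b_{k_0}]$, which gives the claim. In case (ii), $r$ is non-decreasing on $(0,b_{j_0}]$ and satisfies $r\ge r(b_{j_0})$ on $[b_{j_0},1]$. Hence $r(s)\le r(s')$ whenever $s\le s'$ and $s\le b_{j_0}$. Take $(s,s')$ equal to $(t,1)$, $(ct,c)$ and $(c^*t,c^*)$.
\end{proof}

Under $H_0$, the likelihood ratio order gives \eqref{e:key} for all $k\le j$, and the lemma returns the theorem of OHD for these families. We now allow $R>0$.

\begin{theorem}[Validity under heterogeneity]\label{t:general}
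Fix $\theta^*\in\mathbb{R}$ and $0<R<\infty$.
\begin{enumerate}
\item[(a)] Assume $V''<0$ on $(0,L)$, and let $0<\gamma<1/2$. There is an $n_0$ such that the following holds for all $n\ge n_0$, all $\bth\in H_R$ and all $c\in[0,1]$. The $p$-values $P^{LFC}$ and $P_T^{rand}$ keep every level $t\le\gamma$, and $P^{rand1}$ and $P^{rand2}$ keep every level $t$ with $ct\le\gamma$. In particular, $P^{rand1}$ and $P^{rand2}$ are valid if $c\le\gamma$.
\item[(b)] Under the same assumption, the conclusion of (a) is false for every $\gamma>1/2$.
\item[(c)] Assume instead $V''(\mu^*)>0$, and let $c\in(0,1]$. For each sufficiently small $t>0$ and all sufficiently large $n$, there is a $\bth\in H_R$ under which none of the four $p$-values keeps the level $t$.
\end{enumerate}
\end{theorem}

The proof equalizes the means pair by pair, as in the theory of majorization. In the tail we combine exponential tilting with a local limit theorem and treat the end of the support separately. Odlyzko and Richmond (1985) used this strategy to study high convolution powers.

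\begin{proof}
We first prove (a). Choose $\varepsilon>0$ with $1-\Phi(2\varepsilon/\sqrt{v(\theta^*)})>\gamma$, and put $j_0=\lceil m+2\varepsilon\sqrt n\rceil$. For large $n$ we have $j_0\le nL$ and, by the central limit theorem, $b_{j_0}\ge\gamma$. By Lemma~\ref{l:reduce}, it suffices to prove \eqref{e:key} for $j_0\le j\le nL$ and $k\le j$.

Let $J=[\theta^*-R,\theta^*+R]$. Below, $C$ and the constants implied by $O$ and $\asymp$ depend only on the family, $J$ and $\varepsilon$.

\medskip\noindent
\emph{1.) Reduction to one pair of observations.}
Adding the same positive number to all $\theta_i$ increases $T$ in the likelihood ratio order. We may therefore assume $\sum_i\mu(\theta_i)=m$, which implies $\bth\in J^n$.

Use the means $\mu_i=\mu(\theta_i)$ as coordinates. Unless all of them equal $\mu^*$, we can relabel so that $\mu_1>\mu^*>\mu_2$. Move these two means towards each other at equal speed until one of them reaches $\mu^*$. After at most $n-1$ such moves we arrive at the reference distribution. Put
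\[
D=\frac{\partial}{\partial\mu_2}-\frac{\partial}{\partial\mu_1},\qquad \delta(k)=D\log a_k .
\]
The ratio $a_j/a_k$ ends at $b_j/b_k$, and it does not decrease along the path if $\delta(k)\le\delta(j)$. Hence it suffices to show that, for large $n$,
\begin{align}
&\delta(k)\le\delta(j_0)\quad\text{for }0\le k\le m+\varepsilon\sqrt n,\label{e:centre}\\
&\delta\text{ is non-decreasing on the integers in }[m+\varepsilon\sqrt n,\,nL],\label{e:tail}
\end{align}
for all $\bth\in J^n$ with $\sum_i\mu_i=m$ and $\theta_1>\theta_2$.

\medskip\noindent
\emph{2.) Generating functions.}
We identify polynomials with their coefficient sequences. We write $\|\cdot\|$ for the sum of the absolute values of the coefficients, $*$ for convolution, and $\nabla f(k)=f(k)-f(k-1)$. For a single observation $X\sim P_\eta$, define polynomials $G_\eta$ and $Z_\eta$ by
\begin{equation}\label{e:Z}
G_\eta(z)=\EE z^X,\qquad \EE\big[(X-\mu(\eta))z^X\big]=v(\eta)(z-1)Z_\eta(z).
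\end{equation}
The polynomial $Z_\eta$ is a discrete version of the zero bias transform of Goldstein and Reinert (1997). The derivative of $G_\eta$ with respect to the mean is $(z-1)Z_\eta$. The third cumulant of $X$ is $vV'$, so differentiating \eqref{e:Z} at $z=1$ gives
\[
Z_\eta(1)=1,\qquad Z_\eta'(1)=\mu(\eta)+\tfrac12\{\ell'(\eta)-1\}.
\]

For $\eta\ge\min J$, put $y=e^{-\eta}\in(0,y_0]$, where $y_0=e^{-\min J}$. Since $P_\eta(x)\propto h(x)y^{L-x}$, the quantities $v(\eta)/y$ and $(L-\mu(\eta))/y$ are rational functions of $y$ that are finite and positive on $[0,y_0]$. In particular,
\begin{equation}\label{e:order}
v(\eta)\asymp L-\mu(\eta)\asymp P_\eta(L)P_\eta(L-1)\asymp e^{-\eta}.
\end{equation}
For $0\le x<L$, the coefficient of $z^x$ in $Z_\eta$ is $\sum_{x'\le x}(\mu(\eta)-x')P_\eta(x')/v(\eta)$. Its numerator is $O(y^{L-x})$. Thus all coefficients of $G_\eta$ and $Z_\eta$ are rational functions of $y$ without poles on $[0,y_0]$, and so they are Lipschitz in $y$. As $\eta\to\infty$, we have $G_\eta\to z^L$ and $Z_\eta\to z^{L-1}$.

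For $\tau\ge0$ and $\eta_i=\theta_i+\tau$, define the polynomial $\kappa_\tau$ by
\[
G_{\eta_1}Z_{\eta_2}-Z_{\eta_1}G_{\eta_2}=(z-1)\kappa_\tau(z).
\]
The left side vanishes when $\eta_1=\eta_2$. The Lipschitz property therefore gives the first estimate below. The second follows by differentiating at $z=1$ and using $\ell''<0$ on $J$:
\begin{equation}\label{e:kappa}
\|\kappa_\tau\|\le Ce^{-\tau}(\theta_1-\theta_2),\qquad
\kappa_0(1)=\tfrac12\{\ell'(\theta_2)-\ell'(\theta_1)\}\ge\frac{\theta_1-\theta_2}{C}.
\end{equation}

\medskip\noindent
\emph{3.) A local limit theorem.}
Consider any sequence of vectors $\bet\in[\min J,\infty)^n$ with $\sigma^2=\sum_iv(\eta_i)\to\infty$. Let $\bar m=\sum_i\mu(\eta_i)$, and let $f$ be the pmf of $X_3+\dots+X_n$ under $\bet$. For $0\le\nu\le3$ we claim that
\begin{equation}\label{e:llt}
\sigma^{\nu+1}\nabla^\nu(A*f)(k)=A(1)\,\phi^{(\nu)}\Big(\frac{k-\bar m}{\sigma}\Big)+o(1)\|A\|,
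\end{equation}
uniformly in $k\in\mathbb{Z}$ and in polynomials $A$ of degree at most $2L$. By Fourier inversion, the left side equals
\[
\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}\{\sigma(1-e^{\mathrm iu/\sigma})\}^\nu A(e^{\mathrm iu/\sigma})
\Big[e^{-\mathrm iu\bar m/\sigma}\prod_{l\ge3}G_{\eta_l}(e^{\mathrm iu/\sigma})\Big]e^{-\mathrm iu(k-\bar m)/\sigma}\,du .
\]
The summands are bounded, so the square bracket tends to $e^{-u^2/2}$ by Lyapunov's theorem. For $|s|\le\pi$, \eqref{e:order} gives
\[
|G_\eta(e^{\mathrm is})|^2\le1-2P_\eta(L)P_\eta(L-1)(1-\cos s)\le e^{-v(\eta)s^2/C}.
\]
The integrand is therefore eventually bounded by $\|A\||u|^\nu e^{-u^2/C}$, and dominated convergence proves \eqref{e:llt}.

\medskip\noindent
\emph{4.) Proof of \eqref{e:centre}.}
Take $\bet=\bth$, so that $\sigma^2\asymp n$ and $\bar m=m$. Since $D(G_{\theta_1}G_{\theta_2})=(z-1)^2\kappa_0$, we have $D\,\PP(T=k)=\nabla^2(\kappa_0*f)(k)$. Summing gives $Da_k=-\nabla(\kappa_0*f)(k-1)$. By \eqref{e:kappa}, \eqref{e:llt} and the central limit theorem,
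\[
\delta(k)=\frac{\kappa_0(1)}{\sigma^2}\Big\{\Lambda\Big(\frac{k-m}{\sigma}\Big)+o(1)\Big\},\qquad
\Lambda(x)=\frac{x\phi(x)}{1-\Phi(x)},
\]
uniformly in $k\le j_0$ and $\bth$. The function $\Lambda$ is non-positive on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. Because $\sigma^2\asymp n$, the difference $\Lambda(2\varepsilon\sqrt n/\sigma)-\Lambda(\varepsilon\sqrt n/\sigma)$ is bounded away from zero. This proves \eqref{e:centre}.

\medskip\noindent
\emph{5.) Proof of \eqref{e:tail}.}
Let
\[
S(k)=D\log\PP(T=k)=\frac{\EE[X_2-\mu_2\mid T=k]}{v(\theta_2)}-\frac{\EE[X_1-\mu_1\mid T=k]}{v(\theta_1)} .
\]
Since $\delta(k)=\EE[S(T)\mid T\ge k]$, it suffices to show that $S(k+1)>S(k)$ for $m+\varepsilon\sqrt n\le k<nL$ and large $n$. Suppose that this fails along a sequence of triples $(n,\bth,k)$ with $n\to\infty$.

Choose $\tau>0$ such that $\eta_i=\theta_i+\tau$ satisfies $\sum_i\mu(\eta_i)=k$. Define $f$ and $\sigma$ for this $\bet$ as in 3.), and put $d=nL-k$. From $\varepsilon\sqrt n\le k-m\le L^2n\tau$ and \eqref{e:order}, we get
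\begin{equation}\label{e:tau}
\min(\tau,1)\ge\frac1{C\sqrt n},\qquad \sigma^2\asymp d\asymp ne^{-\tau}.
\end{equation}
Put
\[
p=(G_{\eta_1}G_{\eta_2})*f,\qquad q_1=(Z_{\eta_1}G_{\eta_2})*f,\qquad q_2=(G_{\eta_1}Z_{\eta_2})*f .
\]
Then $q_2-q_1=-\nabla(\kappa_\tau*f)$. The conditional distribution of the data given $T$ is the same under $\bth$ and $\bet$. By \eqref{e:Z},
\[
\EE[X_i\mid T=k]=\mu(\eta_i)-v(\eta_i)\frac{\nabla q_i(k)}{p(k)},\qquad i=1,2,
\]
and the same formula holds with $k+1$ in place of $k$. Consequently,
\begin{equation}\label{e:increment}
S(k+1)-S(k)=W_2B(q_2)-W_1B(q_1),\qquad W_i=\frac{v(\theta_i+\tau)}{v(\theta_i)},
\end{equation}
where $B$ is the linear functional
\[
B(q)=\frac{\nabla q(k)}{p(k)}-\frac{\nabla q(k+1)}{p(k+1)}
=\frac{\nabla q(k)\,\nabla p(k+1)-p(k)\,\nabla^2q(k+1)}{p(k)\,p(k+1)} .
\]
The function $\ell'$ is decreasing, and $\ell''$ is bounded away from zero on $[\min J,\max J+1]$. Hence
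\begin{equation}\label{e:gain}
\log\frac{W_2}{W_1}=\int_{\theta_2}^{\theta_1}\{\ell'(u)-\ell'(u+\tau)\}\,du\ge\frac{\min(\tau,1)(\theta_1-\theta_2)}{C}.
\end{equation}
We show that, along a subsequence,
\begin{equation}\label{e:loss}
B(q_1)>0,\qquad \frac{B(q_2)}{B(q_1)}=1+o(1)\min(\tau,1)(\theta_1-\theta_2).
\end{equation}
Together, \eqref{e:increment}, \eqref{e:gain} and \eqref{e:loss} give $S(k+1)>S(k)$, which is the required contradiction. Passing to a subsequence, we may assume that $d\to\infty$ or that $d$ is constant.

\emph{Case $d\to\infty$.} Here $\sigma\to\infty$, and \eqref{e:llt} applies with $\bar m=k$. Recall that $\phi'(0)=\phi'''(0)=0$ and $\phi''(0)=-\phi(0)$. At the points $k$ and $k+1$ we obtain
\[
p\sim\phi(0)\sigma^{-1},\qquad \nabla p=o(\sigma^{-2}),\qquad \nabla q_1=o(\sigma^{-2}),\qquad \nabla^2q_1\sim-\phi(0)\sigma^{-3}.
\]
Thus $B(q_1)\sim\sigma^{-2}$. At the same points,
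\[
\nabla(q_2-q_1)=O(\sigma^{-3})\|\kappa_\tau\|,\qquad \nabla^2(q_2-q_1)=o(\sigma^{-4})\|\kappa_\tau\|,
\]
so $B(q_2-q_1)=o(\sigma^{-3})\|\kappa_\tau\|$. By \eqref{e:kappa} and \eqref{e:tau},
\[
\frac{B(q_2)}{B(q_1)}-1=o(\sigma^{-1}e^{-\tau})(\theta_1-\theta_2)=o(n^{-1/2})(\theta_1-\theta_2).
\]
The lower bound on $\tau$ in \eqref{e:tau} now gives \eqref{e:loss}.

\emph{Case $d\ge1$ constant.} Here $e^{-\tau}\asymp1/n$. Under $\bet$, each $L-X_l$ equals $1$ with probability $O(n^{-1})$ and exceeds $1$ with probability $O(n^{-2})$. The means of these variables sum to $d$. Hence $\sum_{l\ge3}(L-X_l)$ converges in distribution to the Poisson law with weights $w_i=e^{-d}d^i/i!$. Put $w_{-1}=0$. The limits of $G_\eta$ and $Z_\eta$ from 2.) give
\[
p(nL-i)\to w_i,\qquad q_1(nL-1-i)\to w_i .
\]
Since $w_{d-1}=w_d$, we find
\[
B(q_1)\to\frac{w_{d-1}-w_d}{w_d}-\frac{w_{d-2}-w_{d-1}}{w_{d-1}}=\frac1d .
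\]
Also $B(q_2-q_1)=O(\|\kappa_\tau\|)=o(1)(\theta_1-\theta_2)$, and $\min(\tau,1)=1$ eventually. This proves \eqref{e:loss} and completes the proof of (a).

\medskip\noindent
\emph{6.) Proof of (b) and (c).}
Give $\lfloor n/2\rfloor$ observations the mean $\mu^*+\Delta$ and as many the mean $\mu^*-\Delta$. If one observation remains, give it the mean $\mu^*$. For small $\Delta>0$, this configuration lies in $H_R$. Put
\[
\rho^2=\frac{V(\mu^*+\Delta)+V(\mu^*-\Delta)}{2V(\mu^*)} .
\]
By the central limit theorem, the distribution functions of $P^{LFC}$ and $P_T^{rand}$ converge uniformly to $F_\rho(s)=\Phi(\Phi^{-1}(s)/\rho)$.

In (b) we have $\rho<1$, so $F_\rho(s)>s$ for $1/2<s<1$. With $c=1$, all four $p$-values eventually violate each such level.

In (c) we have $\rho>1$ for small $\Delta$, so $F_\rho(s)/s\to\infty$ as $s\downarrow0$. Hence $F_\rho(t)\ge F_\rho(ct)>t$ for small $t$. The claim follows from $\PP(P^{rand2}\le t)\ge F(ct)$, from $\PP(P^{rand1}\le t)\ge\PP(P^{LFC}\le c^*t)$, and from $c^*\to c$.
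\end{proof}

In the situation of part (a), replacing values above $\gamma$ by $1$ makes all four $p$-values valid for every $c\in[0,1]$.

\begin{example}[Allele counts]
Let $L=2$ and $(h(0),h(1),h(2))=(1,2\omega,1)$. Every family with $L=2$ has this form after a shift of $\theta$, and $\omega=1$ corresponds to Hardy--Weinberg equilibrium. With $x=\cosh\theta$,
\[
v=\frac{1+\omega x}{(x+\omega)^2},\qquad
\ell''=\frac{\omega(x+\omega)}{(1+\omega x)^2}-\frac{2(1+\omega x)}{(x+\omega)^2}.
\]
Thus $\ell''<0$ if and only if $(\omega/2)^{1/3}(x+\omega)<1+\omega x$. This holds for all $x\ge1$ exactly when $1/\sqrt2\le\omega<2$, and part (a) then applies. The range includes values $\omega<1$, for which an observation is not a sum of independent Bernoulli variables. If $\omega<1/\sqrt2$ or $\omega>2$, part (c) applies for suitable $\theta^*$.
\end{example}

\section{APPLICATION TO THE BINOMIAL MODEL}\label{s:bin}

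\subsection{The exact range of $c$}

Let the $X_i$ be independent Bernoulli variables with success probabilities $\pi_i$. The reference distribution of $T$ is $\Bin(n,\pi^*)$ with $0<\pi^*<1$. Put $m=n\pi^*$ and
\[
H=\Big\{\bpi\in[0,1]^n:\ \sum_i\pi_i\le m\Big\}.
\]
With $K=\lfloor m\rfloor$, define
\begin{equation}\label{e:kstar}
k^*=\begin{cases}
K,&\text{if }(K+1)(K+1-m)\,b_{K+1}\ge m\,(b_K-b_{K+1}),\\
K+1,&\text{otherwise.}
\end{cases}
\end{equation}
We need two auxiliary results.

\begin{lemma}\label{l:pair}
Let $f$ be the pmf of $X_3+\dots+X_n$, and put $e(k)=f(k-2)-f(k-1)$. If $\pi_1+\pi_2$ and $\pi_3,\dots,\pi_n$ are fixed, then $a_k$ is an affine function of $\pi_1\pi_2$ with slope $e(k)$. If $k\le j$ and $e(j)\ge0$, then $e(k)a_j\le e(j)a_k$.
\end{lemma}

\begin{proof}
The first assertion follows from
\begin{equation}\label{e:ak}
a_k=\sum_{i\ge0}f(k-2+i)\,\PP(X_1+X_2\ge2-i).
\end{equation}
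For the second, we may assume $e(k)>0$ and $a_j>0$. Then $f(k-2)$ and $f(j-2)$ are positive, because the support of $f$ is an interval. Log-concavity gives
\[
\frac{f(j-2+i)}{f(j-2)}\le\frac{f(k-2+i)}{f(k-2)}\qquad(i\ge0).
\]
The case $i=1$ yields $e(k)/f(k-2)\le e(j)/f(j-2)$. Inserting the same inequalities in \eqref{e:ak} yields $a_j/f(j-2)\le a_k/f(k-2)$. Multiply these two bounds.
\end{proof}

For $K+1\le N\le n$ and $0<u<K+1$, let $Q_N(u)=\PP(Y\ge K)/\PP(Y=K)$, where $Y\sim\Bin(N,u/N)$. Then
\begin{equation}\label{e:Q1}
Q_{K+1}(u)=1+\frac{u}{(K+1)(K+1-u)} .
\end{equation}
Hence $k^*=K$ if and only if $Q_{K+1}(m)\le Q_n(m)$. Moreover, $T\sim\Bin(N,m/N)$ satisfies \eqref{e:key} for $(k,j)=(K,K+1)$ if and only if $Q_N(m)\le Q_n(m)$.

\begin{lemma}\label{l:Q}
\begin{enumerate}
\item[(i)] $Q_N(u)\le\max\{Q_{K+1}(u),Q_n(u)\}$ for $K+1\le N\le n$.
\item[(ii)] If $K\le u<u'<K+1$ and $Q_{K+1}(u')<Q_n(u')$, then $Q_{K+1}(u)<Q_n(u)$.
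\end{enumerate}
\end{lemma}

\begin{proof}
We have $\frac{d}{du}\PP(Y\ge K)=(K/u)\PP(Y=K)$. Therefore
\[
Q_N'(u)=\frac Ku+\Big(\frac{N-K}{N-u}-\frac Ku\Big)Q_N(u),\qquad Q_N(0+)=1 .
\]
Subtract this equation from the one for $Q_M$, multiply by $u^K(M-u)^{M-K}$, and integrate. The result is
\begin{equation}\label{e:identity}
u^K(M-u)^{M-K}\{Q_M(u)-Q_N(u)\}=(N-M)\,I_{M,N}(u),
\end{equation}
where
\[
I_{M,N}(u)=\int_0^u(y-K)\,(M-y)^{M-K-1}\,\frac{y^KQ_N(y)}{N-y}\,dy .
\]
Part (ii) follows because $I_{K+1,n}$ is increasing on $[K,K+1)$.

For (i), suppose that $K+1<N<n$ and $Q_N(u)>Q_{K+1}(u)$. Then $I_{K+1,N}(u)<0$. The integrand of $I_{n,N}$ is that of $I_{K+1,N}$ times the decreasing factor $(n-y)^{n-K-1}$, and both integrands have the sign of $y-K$. Hence
\[
I_{n,N}(u)\le(n-K)^{n-K-1}I_{K+1,N}(u)<0 .
\]
By \eqref{e:identity} with $M=n$, this gives $Q_n(u)>Q_N(u)$.
\end{proof}

\begin{theorem}[Exact validity in the binomial model]\label{t:binomial}
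The following hold for all $n\ge1$ and $0<\pi^*<1$.
\begin{enumerate}
\item[(a)] Inequality \eqref{e:key} holds for all $\bpi\in H$, $j\ge m+1$ and $k\le j$. Thus the conclusions of Lemma~\ref{l:reduce}(ii) hold on $H$ with $j_0=\lceil m\rceil+1$, for every $c\in[0,1]$.
\item[(b)] $P^{rand2}$ is valid for all $\bpi\in H$ if and only if $c\le b_{k^*}$. Likewise, $P^{rand1}$ is valid for all $\bpi\in H$ if and only if $c^*\le b_{k^*}$.
\item[(c)] If $m$ is an integer or $n\pi^*(1-\pi^*)\ge8$, then $b_{k^*}\ge1/2$. Both randomized $p$-values are then valid on $H$ with $c=1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1.) Extremal configurations.}
We use the extremal method of Chebyshev and Hoeffding (see Hoeffding, 1956). Let $k<j\le n$ with $j>m$, and suppose that \eqref{e:key} fails somewhere on $H$. Among the maximizers of $\Gamma=a_j-(b_j/b_k)a_k$ on $H$, choose one that minimizes $\sum_i\pi_i^2$. At this point $\Gamma>0$.

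Consider any two unequal coordinates, and define $e$ for this pair as in Lemma~\ref{l:pair}. With their sum fixed, $\Gamma$ is affine in their product, with slope $e(j)-(b_j/b_k)e(k)$. This slope is negative, since otherwise we could move the coordinates closer without decreasing $\Gamma$. This has two consequences.

First, the two coordinates cannot both lie in $(0,1)$, since moving them apart would increase $\Gamma$. Second, $e(j)<0$. Indeed, if $e(j)\ge0$, the negative slope forces $e(k)>0$. Lemma~\ref{l:pair} then gives $e(j)\ge e(k)a_j/a_k>e(k)b_j/b_k$, a contradiction.

By the first consequence, $T$ is distributed as $\nu+\Bin(N,q)$, where $\nu$ is the number of coordinates equal to $1$, $0<q<1$, and $\nu+Nq\le m$. We have $N\ge1$ because $a_j>0$ and $\nu<j$. For $Y\sim\Bin(N-1,q)$, the ratio of consecutive probabilities shows that
\[
\PP(Y=i)\le\PP(Y=i-1)\qquad\text{for all integers }i\ge Nq .
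\]
If $\nu\ge1$, a pair $(1,q)$ has $e(j)=\PP(Y=j-\nu-1)-\PP(Y=j-\nu)\ge0$, which is impossible. So $\nu=0$ and $N\ge j$. If $j\ge m+1$ and $N<n$, a pair $(0,q)$ has $e(j)=\PP(Y=j-2)-\PP(Y=j-1)\ge0$, which is again impossible.

Raising $q$ to $m/N$ increases $T$ in the likelihood ratio order. We conclude that \eqref{e:key} fails for $\Bin(N,m/N)$ with some $j\le N\le n$, and that $N=n$ if $j\ge m+1$. Since $N=n$ gives the reference distribution, (a) follows.

\medskip\noindent
\emph{2.) Sufficiency in (b).}
By Lemma~\ref{l:reduce}(i), we need \eqref{e:key} for $j=k+1$ and all $k\ge k^*$. For $k\ge K+1$, this is contained in (a). If $k^*=K$, Lemma~\ref{l:Q}(i) gives $Q_N(m)\le Q_n(m)$ for all $K+1\le N\le n$. Step 1.) then excludes a failure at $(k,j)=(K,K+1)$.

\medskip\noindent
\emph{3.) Necessity in (b).}
If $c>b_K$, take $K$ of the $\pi_i$ equal to $1$ and the rest equal to $0$. For $t=b_K/c<1$, we get $F(ct)=1>tF(c)$.

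The remaining case is $k^*=K+1$ and $b_{K+1}<c\le b_K$. Take $K+1$ of the $\pi_i$ equal to $m/(K+1)$ and the rest equal to $0$. Since $Q_{K+1}(m)>Q_n(m)$, the function $F(s)/s$ is strictly decreasing on $[b_{K+1},b_K]$. For $t=b_{K+1}/c$, we again get $F(ct)>tF(c)$.

By \eqref{e:cdf2}, $P^{rand2}$ is invalid in both cases. The same argument with $c^*$ in place of $c$ applies to $P^{rand1}$, because equality holds in \eqref{e:cdf1} at these levels.

\medskip\noindent
\emph{4.) Proof of (c).}
Hamza (1995) proved that the median and the mean of a binomial distribution differ by less than $\log2$. In particular, $b_K\ge1/2$. If $m$ is an integer, (a) gives $Q_{K+1}(m)\le Q_n(m)$, so $k^*=K$.

Now let $n\pi^*(1-\pi^*)\ge8$. We may assume $b_{K+1}<1/2$, and we show that $k^*=K$. Choose $m'>m$ such that $Y\sim\Bin(n,m'/n)$ has $\PP(Y\ge K+1)=1/2$. For means slightly below $m'$ the unique median is $K$, so $m'\le K+\log2$. Therefore
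\[
\frac{K(n-K)}n\ge\frac{m(n-m)}n-(m-K)>7.3 .
\]
The probability $\PP(Y=K)$ is largest when the mean is $K$. Stirling's bounds thus give $\PP(Y=K)\le\{2\pi K(n-K)/n\}^{-1/2}$. Using \eqref{e:Q1}, we obtain
\[
Q_n(m')-1=\frac1{2\,\PP(Y=K)}>3.38>\frac1{1-\log2}\ge Q_{K+1}(m')-1 .
\]
Lemma~\ref{l:Q}(ii) yields $Q_{K+1}(m)<Q_n(m)$, and so $k^*=K$.
\end{proof}

Hoeffding's upper tail inequality is the case $k=0$ of part (a).

\begin{example}\label{x:numbers}
OHD illustrate their method with $n=50$, $\pi^*=0.25$ and $c=1/2$. Here $b_{12}\approx0.618$, $b_{13}\approx0.489$ and $b_{14}\approx0.363$, so \eqref{e:kstar} gives $k^*=12$. The two-stage $p$-value is valid for arbitrary success probabilities with average at most $0.25$ exactly when $c\le b_{12}$. For any $c$, all four $p$-values keep every level up to $b_{14}$.

The choice $c=1/2$ is not always admissible. For $n=2$ and $\pi^*=1/4$, we find $k^*=1$, and $P^{rand2}$ is valid on $H$ exactly when $c\le7/16$.
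\end{example}

\subsection{Dependent trials and unequal benchmarks}

Theorem~\ref{t:binomial} involves the data only through the distribution of $T$. It therefore covers $n$ dependent trials with $\EE T\le m$ whenever the generating polynomial of $T$ has only real zeros, since $T$ is then distributed as a sum of $n$ independent Bernoulli variables. Examples are sampling without replacement (Vatutin and Mikhailov, 1983) and all strongly Rayleigh distributions (Borcea, Br\"and\'en and Liggett, 2009). Keeping a level is a linear condition, so the validity statements of both theorems also extend to mixtures of null distributions.

Risk-adjusted comparisons assign a separate benchmark $\pi_i^*\in(0,1)$ to each trial. Let the $b_k$ be computed from independent trials with these probabilities, and put $m=\sum_i\pi_i^*$.

\begin{proposition}
Suppose that the trials are independent and that $A\bpi\le\bpi^*$ coordinatewise for some doubly stochastic matrix $A$. Then \eqref{e:key} holds for all $j\ge m+2$ and $k\le j$. Hence Lemma~\ref{l:reduce} applies with $k_0=\lceil m\rceil+1$ and $j_0=\lceil m\rceil+2$.
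\end{proposition}

\begin{proof}
We may assume $a_j>0$. Up to a permutation, $A\bpi$ is obtained from $\bpi$ by finitely many steps, each of which moves two coordinates closer and preserves their sum (Marshall, Olkin and Arnold, 2011, Lemma 2.B.1). In each step, the other trials have total mean at most $m\le j-2$.

The pmf $f$ of a Bernoulli sum satisfies $f(i+1)\le f(i)$ for every integer $i$ not below its mean (Darroch, 1964). Thus $e(j)\ge0$, and Lemma~\ref{l:pair} shows that $a_j/a_k$ does not decrease in any step. Finally, raise the coordinates of $A\bpi$ to those of $\bpi^*$ one at a time. By log-concavity, each change increases $T$ in the likelihood ratio order.
\end{proof}

The hypothesis holds, for instance, if the benchmark is constant within strata and the average risk in each stratum does not exceed it. The case $k=0$ contains the upper tail inequality of Gleser (1975).

\section{ESTIMATION OF THE PROPORTION OF TRUE NULL HYPOTHESES}\label{s:mult}

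Consider $g$ independent groups with $p$-values $P_1,\dots,P_g$, and suppose that $g_0$ of the null hypotheses are true. For $\lambda\in(0,1)$, let $N_\lambda=\#\{i:P_i>\lambda\}$. The estimator of Schweder and Spj\o tvoll (1982) is $\hat g_0=N_\lambda/(1-\lambda)$. Our theorems allow the usual argument for plug-in procedures (cf.\ Finner and Gontscharuk, 2009) to be applied to heterogeneous groups.

\begin{corollary}
Let each $P_i$ be a single- or two-stage randomized $p$-value. For each true hypothesis, assume that Theorem~\ref{t:general}(a) applies with $c\lambda\le\gamma$, or that the group follows the binomial model with $c\le b_{k^*}$ or $c\lambda\le b_{\lceil m\rceil+1}$. Then $\EE\hat g_0\ge g_0$. Moreover, rejecting the $i$th hypothesis when
\[
P_i\le\min\{\lambda,\ \alpha(1-\lambda)/(1+N_\lambda)\}
\]
controls the family-wise error rate at level $\alpha$.
\end{corollary}

\begin{proof}
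Every null $p$-value keeps all levels $t\le\lambda$. The level $t=\lambda$ gives the first claim. If a true hypothesis $i$ is rejected, then $N_\lambda$ equals the corresponding count among the other groups. That count is independent of $P_i$ and stochastically at least $Y\sim\Bin(g_0-1,1-\lambda)$. The rejection probability is therefore at most $\alpha(1-\lambda)\EE(1+Y)^{-1}\le\alpha/g_0$. Sum over the true hypotheses.
\end{proof}

Without randomization, the first claim can fail. In the setting $n=50$, $\pi^*=0.25$ of Example~\ref{x:numbers}, let every group contain $13$ individuals with risk $25/26$ and $37$ with risk zero. All null hypotheses are true, but $\PP(P^{LFC}\le1/2)=(25/26)^{13}\approx0.60$. With $\lambda=1/2$, the LFC-based estimator has mean about $0.80\,g_0$. Both randomized versions with $c=1/2$ have mean at least $g_0$.

\section{DISCUSSION}\label{s:disc}

The randomized $p$-values of OHD do not need identically distributed observations. Heterogeneity changes the variance of the test statistic, and the curvature of the variance function determines the direction of that change. When it reduces the variance, the conditional upper tails used by the randomization are still dominated by those of the homogeneous model. In the binomial model, formula \eqref{e:kstar} tells the user exactly which constants $c$ are safe. For Poisson data no restriction arises, because the distribution of $T$ depends only on its mean and the theorem of OHD applies directly.

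Theorem~\ref{t:general} has limitations that Theorem~\ref{t:binomial} does not share. It assumes a bounded spread of the parameters, and its proof gives no explicit value of $n_0$. It also leaves open concave variance functions whose second derivative has zeros, as well as families with infinite support. Dependence between different groups is not addressed here.

\section*{REFERENCES}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Borcea, J., Br\"and\'en, P. and Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.} 22, 521--567.
\item Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 35, 1317--1321.
\item Dickhaus, T. (2013). Randomized $p$-values for multiple testing of composite null hypotheses. \emph{J. Statist. Plann. Inference} 143, 1968--1979.
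\item D\"umbgen, L. and Wellner, J. A. (2020). The density ratio of Poisson binomial versus Poisson distributions. \emph{Statist. Probab. Lett.} 165. arXiv:1910.03444.
\item Ellis, J. L., Pecanka, J. and Goeman, J. J. (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. \emph{Biostatistics} 21, e65--e79.
\item Finner, H. and Gontscharuk, V. (2009). Controlling the familywise error rate with plug-in estimator for the proportion of true null hypotheses. \emph{J. R. Stat. Soc. B} 71, 1031--1048.
\item Gleser, L. J. (1975). On the distribution of the number of successes in independent trials. \emph{Ann. Probab.} 3, 182--188.
\item Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. \emph{Ann. Appl. Probab.} 7, 935--952.
\item Hamza, K. (1995). The smallest uniform upper bound on the distance between the mean and the median of the binomial and Poisson distributions. \emph{Statist. Probab. Lett.} 23, 21--25.
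\item Hoang, A.-T. and Dickhaus, T. (2022a). Randomized $p$-values for multiple testing and their application in replicability analysis. \emph{Biom. J.} 64, 384--409.
\item Hoang, A.-T. and Dickhaus, T. (2022b). On the usage of randomized $p$-values in the Schweder--Spj\o tvoll estimator. \emph{Ann. Inst. Statist. Math.} 74, 289--319.
\item Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 27, 713--721.
\item Kleiner, I. (2026). Why distance two is exceptional for Poisson--binomial point probabilities. arXiv:2610.10664.
\item Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. \emph{J. R. Stat. Soc. B} 80, 649--679.
\item Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer.
\item Mattner, L. and Tasto, C. (2015). Confidence intervals for average success probabilities. \emph{Probab. Math. Statist.} 35. arXiv:1403.0229.
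\item Ochieng, D., Hoang, A.-T. and Dickhaus, T. (2022). Multiple testing of composite null hypotheses for discrete data using randomized $p$-values. arXiv:2208.06342.
\item Odlyzko, A. M. and Richmond, L. B. (1985). On the unimodality of high convolutions of discrete distributions. \emph{Ann. Probab.} 13, 299--306.
\item Schweder, T. and Spj\o tvoll, E. (1982). Plots of $P$-values to evaluate many tests simultaneously. \emph{Biometrika} 69, 493--502.
\item Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer.
\item Sood, A. (2024). Selective inference is easier with $p$-values. arXiv:2411.13764.
\item Tang, W. and Tang, F. (2023). The Poisson binomial distribution: old \& new. \emph{Statist. Sci.} 38, 108--119.
\item Vatutin, V. A. and Mikhailov, V. G. (1983). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. \emph{Theory Probab. Appl.} 27, 734--743.
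\item Xu, M. and Balakrishnan, N. (2011). On the convolution of heterogeneous Bernoulli random variables. \emph{J. Appl. Probab.} 48, 877--884.
\item Zhao, Q., Small, D. S. and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. \emph{J. Amer. Statist. Assoc.} 114, 1291--1304.
\end{list}

\end{document}
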